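# Understanding the Role of the Training Horizon in Mixing Facts and Reasoning Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Atomic examples teach a model facts, and reasoning traces teach it where to use them. For a linear-attention model of state tracking on $N$ entities, Huang et al. (2026) found the mixture that minimizes held-transition error at a fixed training horizon. At such a horizon, however, the error falls by only $\Theta(N^{-4})$. Which mixture is best when the model has time to learn? We analyze the same gradient flow from initialization to exact decoding. The fixed-horizon law remains valid at every horizon $o(N)$. Between the scale $N$ and the onset of learning, the optimal atomic weight tends to $1$ or to $0$, according to whether chain length times coverage is above or below one. Learning occurs at the scale $N\log N$, where we obtain the learning curve, a sharp threshold for exact decoding, and a new mixture law. Under this law both fixed-horizon trends can reverse: longer chains can favor a smaller atomic weight, and holding out more facts can favor a larger one.

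## 1 Introduction

A model that has seen a fact only in isolation needs two things before it can use that fact in a reasoning chain. It must store the fact, and it must learn to retrieve facts at later steps of the chain. Atomic examples provide the first signal and reasoning traces provide the second, so a limited training budget has to be shared between them.

Huang et al. (2026) made this tradeoff precise in state tracking. Chains have length $L$, and traces cover a fraction $p=1-q$ of the facts. For a fixed horizon $\tau$ and $N\to\infty$ entities, they proved that the optimal atomic weight converges to

$$
\beta_0(pL),\qquad \beta_0(z)=\frac{1}{2-z+\sqrt{z^2-z+1}}\in(1/3,2/3). \tag{1}
$$

This weight increases with $L$ and decreases with $q$. Their expansion also shows that it lowers the held error, initially about $1/6$, by only $\Theta(\tau^3/N^4)$. The law therefore compares models that are almost untrained. This leads to our question: **which mixture is optimal when training lasts long enough for held transitions to be learned?**

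We answer it without changing the model, loss, initialization, or assumptions. Two rates govern the answer. The first is the rate at which the flow leaves its initialization, and it is largest for a pure data source. The second is the rate at which the held error subsequently decays, and it vanishes for a pure data source. The horizon determines their relative importance.

**Contributions.** First, we extend the mixture theorem of Huang et al. from fixed horizons to all horizons up to the exact-decoding threshold (Theorem 1). Second, we determine the learning curve up to constant factors and show that held accuracy jumps from $o(1)$ to exactly one at an explicit multiple of $N\log N$ (Theorem 2). Third, we show that once the model learns, the sign of $pL-1$ still determines which source receives more weight, but monotonicity in $L$ and in $q$ both fail (Theorem 3).

## 2 Related Work

**Reasoning data in pretraining.** The setting is due to Huang et al. (2026), whose Theorem 1 is, to our knowledge, the only earlier result on its optimal mixture. Empirically, Akter et al. (2025) study when reasoning data should enter training, and Wang et al. (2024) vary the ratio of composed to atomic facts. Baek et al. (2026) observe that the best fraction of domain data changes with the training budget, which they attribute to overfitting on repeated data. The dependence found here arises for the population loss and is an effect of optimization.

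**Theory of gradient dynamics.** We use several established ideas. Reductions of linear and gated linear networks to a few scalar equations appear in Saxe et al. (2014, 2022). Our conservation laws are instances of the balance identities of Du et al. (2018). Escape from a small initialization along a leading eigenvector is analyzed by Li et al. (2021), and Kim and Chung (2023) give entrywise guarantees for rank-one matrix completion. Identifying an optimal mixture also requires lower bounds on the error of every competing mixture. We obtain these from an invariant ordering of the reduced flow and transfer them to the full model down to the decoding resolution $1/N$.

## 3 Toy setting: state tracking

### 3.1 Preliminaries

The definitions in this subsection are those of Huang et al. (2026).

**Assumption 1 (Balanced world).** There are $N$ entities and $N$ relations. Relation $r$ is a permutation $\pi_r$ of $[N]$, and for all $e,e'$ there is exactly one $r$ with $\pi_r(e)=e'$.

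**Definition 1 (Facts and populations).** A fact is a pair $a=(e,r)$. The held set $H$ is a uniformly random set of $qN^2$ facts, and $S$ is its complement. A chain $(r_1,\dots,r_L,e_0)$ has states $e_\ell=\pi_{r_\ell}(e_{\ell-1})$. Put $a_{\ell j}=(e_{\ell-1},r_j)$ and $a_\ell=a_{\ell\ell}$. We write $\mathbb E_{\rm at}$ for expectation over a uniform chain. Conditioning on $a_1,\dots,a_L\in S$ gives $\mathbb E_S$, and conditioning on $a_\ell\in H$ gives $\mathbb E_{H,\ell}$.

**Definition 2 (Scalar linear attention).** Entity $e$ has code $\zeta_e=(2e-N-1)/N$, and the fact $a=(e,r)$ has target $y_a=\zeta_{\pi_r(e)}$. With parameters $\theta=(w,b,C)$, the prediction at role $\ell$ is

$$
f_\ell=\sum_{j=1}^L C_{j\ell}\,w_{r_j}\,b_{r_j,e_{\ell-1}}.
$$

It is decoded to the entity with the nearest code.

**Learning objective.** For an atomic weight $\beta\in[0,1]$, put $\lambda=1-\beta$. Let $\theta_\beta(t)$ be the gradient flow of

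$$
\frac\beta2\,\mathbb E_{\rm at}(f_1-y_{a_1})^2+\frac{\lambda}{2L}\sum_{\ell=1}^L\mathbb E_S(f_\ell-y_{a_\ell})^2,
$$

started at $b=0$, $w_r=1$, $C=E_{11}$. The held error and the optimal weight are

$$
\mathcal E_H(\theta)=\frac1{2(L-1)}\sum_{\ell=2}^L\mathbb E_{H,\ell}(f_\ell-y_{a_\ell})^2,
\qquad
\beta^*_\tau\in\operatorname*{arg\,min}_{\beta\in[0,1]}\mathcal E_H(\theta_\beta(\tau)).
$$

The *held accuracy* is the probability of correct decoding under the same evaluation distribution.

### 3.2 Linear attention and the optimal mixture

Fix $L\ge2$ and $p\in(0,1)$, and let $N\to\infty$ with $qN^2$ an integer.

**Escape rate.** Define

$$
J_\beta=\begin{pmatrix}0&j_1&0&0\\ j_1&0&j_2&0\\0&j_2&0&j_3\\0&0&j_3&0\end{pmatrix},
\qquad
(j_1,j_2,j_3)=\frac1{\sqrt3}\left(\beta\sqrt q,\ \frac{\beta p+\lambda/L}{\sqrt p},\ \frac{\lambda\sqrt{L-1}}{L\sqrt p}\right).
$$

Put $\Phi(\beta,s)=(e^{sJ_\beta})_{12}(e^{sJ_\beta})_{42}$. The largest eigenvalue of $J_\beta$ is

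$$
\sigma(\beta)=\tfrac12\sqrt{j_2^2+(j_1+j_3)^2}+\tfrac12\sqrt{j_2^2+(j_1-j_3)^2}. \tag{2}
$$

**Convergence rate.** Let $m_L>0$ solve $m_L^2(1+m_L)=L/3$. Put $n_L=2+m_L/(1+m_L)$, $g=\sqrt{q/p}$ and $\hat g=\sqrt{L-1}$. Define the symmetric $3\times3$ matrix $M_\beta$ by

$$
v^\top M_\beta v=\beta\left[v_1^2+(\sqrt{n_L}\,v_2-\hat gv_3)^2\right]+\lambda\left[v_3^2+(\sqrt{n_L}\,v_2-gv_1)^2\right]. \tag{3}
$$

Its smallest eigenvalue $\mu(\beta)$ is positive on $(0,1)$ and zero at both endpoints. For $\beta\in(0,1)$ and $\vartheta\in[0,2]$, set

$$
\gamma(\beta)=\frac{\mu(\beta)}{3m_L},\qquad
\kappa_\vartheta(\beta)=\frac1{2\sigma(\beta)}+\frac{\vartheta}{2\gamma(\beta)},\qquad
\kappa^*_\vartheta=\inf_{\beta\in(0,1)}\kappa_\vartheta(\beta).
$$

As $\vartheta$ runs over $[0,2]$, $\kappa_\vartheta^*$ increases continuously from $\kappa_0^*=\frac{\sqrt3}2\min\{1,\sqrt{pL}\}$ to $\kappa_2^*$.

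We call a held set *typical* if it satisfies Lemma 1, which happens with probability at least $1-N^{-2}$. Except in Theorem 1(a), limits are taken along any sequence of balanced worlds with typical held sets.

**Theorem 1 (Horizon–mixture law).** *Suppose Assumption 1 holds.*

*(a) There is $s_\circ=s_\circ(L,p)>0$ with the following property. Fix $\delta\in(0,1)$. For large $N$, with probability at least $1-\delta$, for all $0<\tau\le s_\circ N$ the optimal weight is unique, lies in $(1/3,2/3)$, and satisfies*

$$
|\beta_\tau^*-\beta_0(pL)|=O_{L,p}\!\left(\frac{\sqrt{\log(2/\delta)}}N+\frac{\tau^2}{N^2}\right).
$$

*(b) If $\tau/N\to s\in(0,\infty)$, every limit point of $\beta^*_\tau$ maximizes $\Phi(\cdot,s)$ on $[0,1]$.*

*(c) Suppose $\tau/N\to\infty$ and $\limsup\tau/(N\log N)\le\kappa_0^*$. Then $\beta^*_\tau\to1$ if $pL>1$, and $\beta_\tau^*\to0$ if $pL<1$. If $pL=1$, every limit point lies in $\{0,1\}$.*

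*(d) If $\tau/(N\log N)\to\kappa^*_\vartheta$ with $0<\vartheta\le2$, every limit point of $\beta_\tau^*$ minimizes $\kappa_\vartheta$. For $\vartheta<2$, the optimal held error is $N^{-\vartheta+o(1)}$. If $\tau/(N\log N)\to\kappa\in(\kappa_2^*,\infty)$, every limit point $\beta$ satisfies $\kappa_2(\beta)\le\kappa$.*

For fixed $\tau$, part (a) is the theorem of Huang et al., and it shows that their error bound persists up to $\tau=\sqrt N$. Part (c) shows that their law cannot be extended to $\tau\gg N$. Part (d) rests on the following learning curve.

**Theorem 2 (Learning curve and exact decoding).** *Suppose Assumption 1 holds, and fix $\beta\in(0,1)$ and $\kappa>0$.*

*(a) If $\kappa<\kappa_2(\beta)$, then uniformly over $\tau\le\kappa N\log N$ the held accuracy is $o(1)$ and*

$$
\mathcal E_H(\theta_\beta(\tau))\asymp\exp\left[-2\gamma(\beta)\left(\frac\tau N-\frac{\log N}{2\sigma(\beta)}\right)_+\right].
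$$

*If $\kappa<\kappa_0(\beta)$, the error is $1/6+o(1)$.*

*(b) If $\kappa>\kappa_2(\beta)$, then for large $N$ and every $\tau\ge\kappa N\log N$, every state of every chain is decoded correctly.*

By induction on the role, part (b) also holds when the model is fed its own decoded states. The shortest training time giving perfect accuracy with a fixed weight is thus $(\kappa_2^*+o(1))N\log N$. We next describe how the optimal weights in Theorem 1(d) depend on length and coverage.

**Theorem 3 (Length–coverage trends during learning).** *Fix $\vartheta\in(0,2]$, and let $\beta^\dagger$ be any minimizer of $\kappa_\vartheta$.*

*(a) If $pL>1$ then $\beta^\dagger>1/2$, and if $pL<1$ then $\beta^\dagger<1/2$.*

*(b) As $L\to\infty$ with $p$ fixed,*

$$
\beta^\dagger\to1-\frac{1+\sqrt{q/p}}{3+(1+\sqrt{q/p})^2}.
$$

*This limit exceeds $2/3$, and it is strictly **increasing** in $q$ for $q>(8-2\sqrt3)/13\approx0.35$.*

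*(c) As $p\to0$ with $L$ fixed,*

$$
\beta^\dagger\to\frac{1+\sqrt{L-1}}{n_L+(1+\sqrt{L-1})^2}.
$$

*This limit is strictly **decreasing** in $L\ge2$.*

For example, with long chains, raising $q$ from $0.5$ to $0.9$ raises the limiting optimal weight from $5/7$ to $15/19$. The trends in (b) and (c) are opposite to those of (1). Appendix A contains the proofs.

## 4 Conclusion

In this model, the best balance between facts and traces depends on how long the model is trained. The product $pL$ gives the mixture law at horizons $o(N)$ and still selects the favored source during learning. The optimal weight during learning, however, balances escape against convergence, and it is not monotone in the directions predicted at a fixed horizon.

**Limitations.** Our results concern population gradient flow for the scalar linear model, with $N\to\infty$ before any limit in $L$ or $p$. We do not claim uniqueness of the optimizer in Theorem 1(b)–(d). Beyond the exact-decoding threshold, we only localize the minimizer of the remaining squared error.

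## A Proofs of the horizon–mixture theorems

Throughout, $N$ is large and $\|\cdot\|$ is the entrywise maximum norm. Implicit constants, and the positive constants $k$ (small) and $K$ (large), depend only on $L$, $p$ and the parameters declared fixed. Derivatives of norms are upper right derivatives. Put

$$
\alpha=3^{-1/2},\qquad\phi=y/\alpha,\qquad\hat p=1/L,\qquad\hat q=1-\hat p,\qquad\eta=\sqrt{\log N/N}.
$$

The *row* of a relation $r$ is the set of facts $(e,r)$. With either $e$ or $r$ fixed, $\phi$ has mean zero and second moment $1-N^{-2}$.

Rescale by $s=t/N$, $U_{(e,r)}=\sqrt N\,b_{r,e}$ and $V=\sqrt{L/N}\,C$, and write $\Theta=(w,U,V)$. For $a=(e,r)$, put $\omega_r=w_r/\sqrt L$ and $G_a=\omega_rU_a$, so that $f_\ell=\sum_jV_{j\ell}G_{a_{\ell j}}$. Let $R_\ell=y_{a_\ell}-f_\ell$ and $\mathcal T_\ell=\beta\mathbf 1\{\ell=1\}\mathbb E_{\rm at}+(\lambda/L)\mathbb E_S$. With dots denoting $d/ds$, the flow is

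$$
\begin{aligned}
\dot U_a&=\omega_rN^2\sum_{\ell,j}V_{j\ell}\,\mathcal T_\ell[\mathbf 1\{a_{\ell j}=a\}R_\ell],\\
\dot V_{j\ell}&=L\,\mathcal T_\ell[G_{a_{\ell j}}R_\ell],\qquad
w_r\dot w_r=\frac1N\sum_eU_{(e,r)}\dot U_{(e,r)}.
\end{aligned}\tag{4}
$$

As a gradient flow of a nonnegative smooth function, it exists for all time. The last equation gives $w_r\ge1$.

**Lemma 1 (Concentration of the mask).** *With probability at least $1-N^{-2}$, the following hold for all indices.*

1. *$N^2\Pr_S(a_{\ell j}=a)\lesssim1$, and $N^2\Pr_S(a_\ell=a)=\mathbf 1_S(a)(1/p+O(\eta))$.*
2. *On every row, $\phi^2\mathbf 1_H$ has average $q+O(\eta)$ and $\phi^2\mathbf 1_S$ has average $p+O(\eta)$.*
3. *$\mathbb E_S\phi_{a_\ell}^2=1+O(\eta^2)$.*
4. *Let $\mathbb E\in\{\mathbb E_{\rm at},\mathbb E_S\}$, $j\ne j'$ and $T\in\{\phi\mathbf 1_H,\phi\mathbf 1_S\}$. Every table $T'$ satisfies $|\mathbb E[T_{a_{\ell j}}T'_{a_{\ell j'}}]|\lesssim\eta\|T'\|$. If also $T'\in\{\phi\mathbf 1_H,\phi\mathbf 1_S\}$, the bound improves to $O(\eta^2)$.*

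*Proof.* We adapt the collision argument of Huang et al. (2026, Lemma 2) to conditional averages.

**1. A general estimate.** Consider at most $L+2$ random facts $\mathsf a_i$ and a bounded random weight $t$, all defined without reference to the mask. Suppose each $\mathsf a_i$ takes any given value with probability at most $\varpi$. For $A_i\in\{H,S\}$, put $Y=\mathbb E[t\prod_i\mathbf 1_{A_i}(\mathsf a_i)]$. We claim that

$$
\Big|Y-\mathbb E[t]\prod_i\frac{|A_i|}{N^2}\Big|\lesssim\Pr(\text{two of the }\mathsf a_i\text{ coincide})+\sqrt{\varpi\log N} \tag{5}
$$

outside a set of masks of probability $O(N^{-5})$.

First hold out each fact independently with probability $q$, reading $|A_i|/N^2$ as $q$ or $p$. The bias of $Y$ is bounded by the collision term. Changing the status of a fact $a$ changes $Y$ by at most $c_a=O(\sum_i\Pr(\mathsf a_i=a))$, and $\sum_ac_a^2\lesssim\varpi$. The inequality of McDiarmid (1989) bounds the probability of a deviation $u$ from the mean by $2\exp(-2u^2/\sum_ac_a^2)$. This gives (5) with failure probability $N^{-7}$.

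Now condition on $|H|=qN^2$. This value is a mode of the binomial law, so it has probability at least $1/(N^2+1)$. The claim follows. We apply it to $O(N^2)$ statistics.

**2. Unconditional averages.** For a uniform chain, Assumption 1 makes both $(e_0,\dots,e_L)$ and $(e_{\ell-1},r_1,\dots,r_L)$ uniform. Each $a_{\ell j}$ is therefore uniform, and two of them with different index pairs coincide with probability at most $1/N$.

Apply (5) with $\varpi=N^{-2}$. A chain has all its transitions in $S$ with probability $p^L+O(\eta^2)$, which gives the first part of item 1. The weights $\phi_{a_\ell}^2$ and $\phi_{a_{\ell j}}\phi_{a_{\ell j'}}$ have means $1-N^{-2}$ and $0$, and they give item 3 and the last part of item 4. Here two indicators of the same $a_\ell$ are merged, or their product is zero. Item 2 is (5) for a uniform fact in one row.

**3. Conditional averages.** Condition on $a_{\ell j'}=a$. The relations other than $r_{j'}$ remain independent and uniform. Hence $a_{\ell j}$ and each $a_i$ with $i\ne j'$ take any given value with probability at most $1/N$. If $j'\notin\{\ell-1,\ell\}$, the same is true of $a_{j'}$, because $e_{j'-1}$ is uniform. Otherwise $a_{j'}$ is determined by $a$, and its indicator factors out.

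With $j'=\ell$ and weight one, the collision probability is $O(1/N)$, and (5) gives the second part of item 1. For item 4, use the weight $\phi_{a_{\ell j}}$, which has conditional mean zero. By (5), the conditional mean of $T_{a_{\ell j}}$, with or without the factor $\prod_i\mathbf 1_S(a_i)$, is at most a constant times $\eta$ plus the conditional collision probability. The average of that probability over $a$ is $O(1/N)$. ∎

We now fix a typical mask and introduce the reduced flow. For $z=(h,c,x,d,w)\in\mathbb R^5$, let $\iota(z)$ be the parameter with

$$
U=(h\mathbf 1_H+x\mathbf 1_S)\phi,\qquad V=\operatorname{diag}(c,d,\dots,d),\qquad w_r=w.
$$

Put $\omega=w/\sqrt L$ and

$$
\begin{gathered}
(P_1,P_2,P_3)=\omega\,(ch,cx,dx),\qquad \rho_i=\alpha-P_i,\qquad P_H=\omega dh,\qquad\rho_H=\alpha-P_H,\\
(W_1,W_2,W_3)=(\beta q,\ \beta p+\lambda\hat p,\ \lambda\hat q),\qquad\bar L(z)=\tfrac12\textstyle\sum_iW_i\rho_i^2,\\
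m=qh^2+px^2,\qquad\hat m=\hat pc^2+\hat qd^2,\qquad A=qh\rho_1+px\rho_2,\qquad B=\hat pc\rho_2+\hat qd\rho_3.
\end{gathered}
$$

We write $\rho=(\rho_1,\rho_2,\rho_3)$. Let $z(s)$ be the gradient flow of $\bar L$ in the metric $|z|^2=m+\hat m+w^2$, started at $(0,\sqrt{L/N},0,0,1)$:

$$
\begin{aligned}
\dot h&=\omega\beta c\rho_1,&\dot x&=\omega(\beta c\rho_2+\lambda B/p),\\
\dot d&=\omega\lambda x\rho_3,&\dot c&=\omega(\lambda x\rho_2+\beta A/\hat p),
\end{aligned}\tag{6}
$$

$$
w\dot w=\tfrac12\dot m=\tfrac12\dot{\hat m}=F:=\omega(\beta cA+\lambda xB)=\textstyle\sum_iW_iP_i\rho_i.
$$

In particular, $w^2=1+m$ and $\hat m=m+1/N$. The equations are invariant under the exchange

$$
(h,x,p,q,\beta,A)\leftrightarrow(d,c,\hat p,\hat q,\lambda,B). \tag{7}
$$

**Lemma 2 (Invariant ordering).** *For all $\beta\in[0,1]$ and $s\ge0$, we have $x\ge h\ge0$, $c\ge d\ge0$ and $\omega^2m\hat m\le\alpha^2$.*

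*Proof.* By continuity in $\beta$, we may assume $0<\beta<1$. For small $s>0$, (6) gives

$$
x>h>0,\qquad c>d>0,\qquad\max\{A,B\}>0.
$$

Suppose there is a first positive time at which one of these fails. At that time $h,d>0$, since each solves a linear equation with positive forcing. Also $\rho_2\le\min\{\rho_1,\rho_3\}$.

**1. The last inequality cannot fail.** By (7), we may suppose $B=0\ge A$. Then $\rho_2\le0\le\rho_3$. If $\rho_2=0$, all three residuals vanish. This is impossible, because an equilibrium is not reached in finite time. Thus $\rho_2<0$.

We also have $F\le0$, so $\dot\omega\le0$, and $c(\hat p\rho_2+\hat q\rho_3)\ge B=0$. Differentiating $B=\alpha(\hat pc+\hat qd)-\omega x\hat m$ gives

$$
\dot B=\alpha\omega\lambda x(\hat p\rho_2+\hat q\rho_3)-\dot\omega x\hat m-\omega^2\beta c\hat m\rho_2+\omega\beta A(\alpha-2P_2).
$$

All four terms are nonnegative, and the third is positive. Hence $B<0$ slightly earlier. Likewise $A<0$ slightly earlier, by continuity if $A<0$ and by (7) if $A=0$. This is a contradiction.

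**2. The orderings cannot fail.** Suppose $x=h$, so that $A=x\rho_2$. If $A>0$, then $\rho_3\ge\rho_2>0$ and $B>0$. By Step 1, $B>0$ in every case. Then $\dot x-\dot h=\omega\lambda B/p>0$, a contradiction. The case $c=d$ follows from (7).

**3. The upper bound.** The orderings give $x^2\ge m$ and $c^2\ge\hat m$. Therefore

$$
\Pi^2:=\textstyle\sum_iW_iP_i^2=\omega^2(\beta c^2m+\lambda x^2\hat m)\ge\omega^2m\hat m.
$$

Since $\sum_iW_i=1$, we have $F\le\alpha\Pi-\Pi^2$. The quantity $\omega^2m\hat m$ is an increasing function of $m$, so it decreases whenever it exceeds $\alpha^2$. It starts at zero. ∎

Let $z_N$ be the positive point satisfying the two conservation laws, $h=x$, $c=d$ and $P_2=\alpha$. Denote its coordinates by $h_N,d_N,\dots$. Then $z_N=z_*+O(1/N)$, where $z_*$ has $h=c=x=d=\sqrt{m_L}$ and $w=\sqrt{1+m_L}$. Define

$$
s_\beta=\frac{\log N}{2\sigma},\qquad\Lambda(s)=\min\{1,N^{-1/2}e^{\sigma s}\},\qquad
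X(z)=\Big(\log\frac xh,\ \log\frac{\alpha}{\omega\sqrt{m\hat m}},\ \log\frac cd\Big).
$$

**Lemma 3 (The reduced learning curve).** *Items 1–3 hold uniformly in $\beta\in[0,1]$.*

1. *At all times $h,c,x,d\lesssim\Lambda$. For $s\le s_\beta$, $P_H=\Phi(\beta,s)/(N\sqrt{q(L-1)})+O(\Lambda^4)$.*
2. *The largest eigenvalue of $-\nabla^2\bar L(z(s))$ is at most $\dot\Lambda/\Lambda+\mathfrak b(s)$, where $\mathfrak b\ge0$ and $\int_0^s\mathfrak b\lesssim1+\sqrt s$.*
3. *$\rho_H\ge\alpha e^{-K\min\{\beta,\lambda\}s}$.*
4. *Fix a compact $I\subset(0,1)$ and $\bar\kappa>0$. For $\beta\in I$ and $s\le\bar\kappa\log N$, we have $\rho_H\asymp|z-z_N|\asymp e^{-\gamma(s-s_\beta)_+}$. If also $s\ge s_\beta$, all coordinates of $z$ are of order one and $|X(z)|\asymp\rho_H$.*

*Proof.* **1. Escape.** Put $v=(\sqrt q\,h,\sqrt{\hat p}\,c,\sqrt p\,x,\sqrt{\hat q}\,d)$, which is bounded by Lemma 2. By (6),

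$$
\dot v=J_\beta v+O(|v|^3),\qquad v(0)=N^{-1/2}\mathbf e_2.
$$

Note that $\sigma\ge j_2\gtrsim1$. The inequality $\frac d{ds}|v|^{-2}\ge-2\sigma|v|^{-2}-K$ gives $|v|^{-2}\ge Ne^{-2\sigma s}-O(1)$. Together with boundedness, this yields $|v|\lesssim\Lambda$. Variation of constants then gives

$$
v(s)=N^{-1/2}e^{sJ_\beta}\mathbf e_2+O(\Lambda^3)\qquad(s\le s_\beta). \tag{8}
$$

Item 1 follows from $P_H=wv_1v_4/\sqrt{q(L-1)}$.

**2. After escape.** The gap between the two largest eigenvalues of $J_\beta$ is $\sqrt{j_2^2+(j_1-j_3)^2}\gtrsim1$. Its nonnegative unit leading eigenvector $\psi$ is therefore continuous in $\beta$. Since $j_2>0$, the Perron–Frobenius theorem gives $\psi_2>0$ on all of $[0,1]$, and $\psi>0$ on $(0,1)$.

Choose $s_1$ so that $\Lambda(s_1)=\Lambda_1$, a small constant. Then $s_\beta-s_1\asymp1$. Since $\bar L=\alpha^2/2-v^\top J_\beta v/2+O(|v|^4)$, (8) gives

$$
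\bar L(z(s_1))=\alpha^2/2-\sigma\psi_2^2\Lambda_1^2/2+O(\Lambda_1^4)+o(1)\le\alpha^2/2-k.
$$

The loss is nonincreasing, so $|v|^2=2m+1/N\gtrsim1$ for $s\ge s_1$. Lemma 2 now gives $x,c\gtrsim1$. From

$$
q\dot h=\omega cW_1\rho_1,\qquad \hat q\dot d=\omega xW_3\rho_3,\qquad p\dot x=\omega(cW_2\rho_2+dW_3\rho_3),
$$

we obtain

$$
\textstyle\sum_iW_i|\rho_i|\lesssim|\dot z|\qquad(s\ge s_1). \tag{9}
$$

Before $s_\beta$, we have $-\nabla^2\bar L=(J_\beta\oplus0)+O(\Lambda)$ in orthonormal coordinates, so we take $\mathfrak b=K\Lambda$. After $s_\beta$, we use $-\nabla^2\bar L\preceq\sum_iW_i\rho_i\nabla^2P_i$ and take $\mathfrak b=K|\dot z|$. Since $\int_0^\infty|\dot z|^2\le\alpha^2/2$, Cauchy–Schwarz proves item 2.

**3. The held residual.** Lemma 2 gives $h^2\le m\le h_N^2$, $d^2\le\hat m\le d_N^2$ and $w\le w_N$. Consequently,

$$
\rho_H\ge\alpha\max\{1-h/h_N,\ 1-d/d_N\}. \tag{10}
$$

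Also $h\le x$ and $px^2\le h_N^2-qh^2$, so $|x-x_N|+|w-w_N|\lesssim h_N-h$. Similarly, $|c-c_N|\lesssim d_N-d$. Thus $\rho_H\asymp|z-z_N|$ at all times.

Let $\Pi_0(t)=\sqrt{(1+t)\,t\,(t+1/N)/L}$. The orderings imply $P_1\ge\Pi_0(h^2)$ and $P_3\ge\Pi_0((d^2-1/N)_+)$. These lower bounds equal $\alpha$ at $h_N$ and $d_N$, respectively, and are uniformly Lipschitz near those points. Hence $\dot h\le K\beta(h_N-h)$ and $\dot d\le K\lambda(d_N-d)$. Integrating and using (10) proves item 3.

**4. Linearization.** Let $\beta\in I$ and $u=s-s_\beta\ge0$. Since $x,c\asymp1$ from time $s_1$ onward, the linear equations for $h$ and $d$ give $h,d\gtrsim1$. By (9), $\dot{\bar L}\le-k\bar L$, so the residuals decay exponentially in $u$. They are smooth functions of $X$ alone, because

$$
P_2=\frac{\alpha e^{-X_2}}{\sqrt{(p+qe^{-2X_1})(\hat p+\hat qe^{-2X_3})}},\qquad P_1=e^{-X_1}P_2,\qquad P_3=e^{-X_3}P_2.
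$$

These formulas and the conservation laws give $|\rho|\asymp|X|\asymp|z-z_N|$. To first order in $X$,

$$
\begin{aligned}
\rho_1-\rho_2&=\alpha X_1,& q\rho_1+p\rho_2&=\alpha(X_2-\hat qX_3),\\
\rho_3-\rho_2&=\alpha X_3,&\hat p\rho_2+\hat q\rho_3&=\alpha(X_2-qX_1).
\end{aligned}
$$

Put $\Psi=X_2-\lambda qX_1-\beta\hat qX_3$. With the other coefficients evaluated at $z_*$, we have $F=\alpha^2\Psi$ and $\omega\alpha=1/(3m_L)$. Thus, up to errors $O((|X|+1/N)|X|)$,

$$
\begin{aligned}
3m_L\dot X_1&=-\beta X_1+(\lambda/p)(X_2-qX_1),\\
3m_L\dot X_2&=-(n_L-1)\Psi-\Psi,\\
3m_L\dot X_3&=-\lambda X_3+(\beta/\hat p)(X_2-\hat qX_3).
\end{aligned}\tag{11}
$$

In the middle line, the first term comes from the motion of $(h,x,w)$ and the second from that of $(c,d)$. In the coordinates $(\sqrt{pq}\,X_1,\ X_2/\sqrt{n_L},\ \sqrt{\hat p\hat q}\,X_3)$, the matrix on the right is $-M_\beta$.

**5. The exact rate.** The matrix $M_\beta$ is irreducible and has nonpositive off-diagonal entries. By Perron–Frobenius, the system (11) has a positive left eigenvector $l$ with eigenvalue $-\gamma$, whose entries are of order one on $I$. Lemma 2 says exactly that $X\ge0$. Hence $l\cdot X\asymp|X|$, and

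$$
\frac d{du}\log(l\cdot X)=-\gamma+O(e^{-ku}+1/N).
$$

Finally, $|z-z_N|\gtrsim1$ up to time $s_1$. The same holds up to $s_\beta$, because the vector field is Lipschitz and vanishes at $z_N$. Integration proves item 4. ∎

We return to the full parameter $\Theta$. Put $c=V_{11}$, $d=V_{22}$ and $Z=V-\operatorname{diag}(c,d,\dots,d)$. In row $r$, use the orthogonal decomposition

$$
U=(h_r\mathbf 1_H+x_r\mathbf 1_S)\phi+U^\perp.
$$

The projections act separately on $H$ and $S$, and Lemma 1(2) shows that they are bounded in $\|\cdot\|$. Set

$$
z_r=(h_r,c,x_r,d,w_r),\qquad\Delta=\|Z\|+\|U^\perp\|+\max_r|\rho(z_r)|.
$$

**Lemma 4 (Row equations).** *Let $\eta\le\xi\le1$ and $0<\Lambda\le1$. Suppose $\|\Theta-\iota(z)\|\le\xi\Lambda$ for a bounded $z$ whose first four coordinates are $O(\Lambda)$. Then*

$$
\dot Z=-\Gamma Z+O(\xi\Lambda\min\{\xi,\Delta\}), \tag{12}
$$

$$
\dot U_a^\perp=-\Gamma_aU_a^\perp+O(\|Z\|+\mathbf 1_S(a)\eta\Lambda\Delta). \tag{13}
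$$

*Here $\Gamma$ is a positive semidefinite operator on the free entries of $Z$, and $\Gamma_a=\omega_r^2(\beta c^2+\mathbf 1_S(a)\lambda\hat m/p)$.*

*Put $\mathfrak e=\|Z\|+\eta\Lambda\Delta+\|U^\perp\|^2$. Up to errors $O(\mathfrak e)$, the velocity of $(h_r,x_r,w_r)$ is the corresponding part of $-\nabla\bar L(z_r)$. Up to the same error, the velocity of $(c,d)$ is the corresponding part of $-N^{-1}\sum_r\nabla\bar L(z_r)$.*

*Proof.* **1. Cross terms.** Let $Q^\ell=y-V_{\ell\ell}G$, set to zero on $H$ when $\ell\ge2$. On the support of $\mathcal T_\ell$,

$$
R_\ell=Q^\ell_{a_\ell}-\sum_{j\ne\ell}Z_{j\ell}G_{a_{\ell j}},\qquad\|Q^\ell\|\lesssim\Delta.
$$

Both $G/\Lambda$ and $Q^\ell$ lie within $O(\xi)$ of bounded linear combinations of $\phi\mathbf 1_H$ and $\phi\mathbf 1_S$. Expanding and applying Lemma 1(4) gives

$$
\mathcal T_\ell[G_{a_{\ell j}}Q^\ell_{a_\ell}]=O(\xi\Lambda\min\{\xi,\Delta\})\quad(j\ne\ell),\qquad
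\mathcal T_\ell[G_{a_{\ell j}}G_{a_{\ell j'}}]=O(\xi^2\Lambda^2)\quad(j\ne j'). \tag{14}
$$

**2. Routing.** For the off-diagonal entries of column $\ell$, (4) and (14) give (12), with the Gram matrix $(L\mathcal T_\ell[G_{a_{\ell j}}G_{a_{\ell j'}}])_{j,j'\ne\ell}$ as the block of $\Gamma$. For the diagonal entries,

$$
\dot V_{\ell\ell}=L\mathcal T_\ell[(GQ^\ell)_{a_\ell}]+O(\xi^2\Lambda^2\|Z\|). \tag{15}
$$

For $\ell\ge3$, it follows that

$$
\dot Z_{\ell\ell}=-\lambda\mathbb E_S[G_{a_\ell}^2]Z_{\ell\ell}+\lambda\mathbb E_S[(GQ^2)_{a_\ell}-(GQ^2)_{a_2}]+O(\xi^2\Lambda^2\|Z\|).
$$

The middle term is $O(\eta\Lambda\Delta)$ by Lemma 1(1). On $S$ we also have $GQ^2=t\phi^2+O(\xi\Lambda)$ for a scalar $t=O(\Lambda)$. Lemma 1(1) and (3) therefore bound the same term by $O(\eta\xi\Lambda)$. Since $\|Z\|\lesssim\min\{\xi,\Delta\}$, this proves (12).

**3. The fact table.** By (4) and Lemma 1(1),

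$$
\dot U_a=\omega_r\beta cQ^1_a+\mathbf 1_S(a)\frac{\lambda\omega_r}p(\hat pcQ_a^1+\hat qdQ_a^2)+O(\|Z\|+\mathbf 1_S(a)\eta\Lambda\Delta).
$$

In row $r$, with residuals evaluated at $z_r$,

$$
Q^1=(\rho_1\mathbf 1_H+\rho_2\mathbf 1_S)\phi-\omega_rcU^\perp,\qquad Q^2=(\rho_3\phi-\omega_rdU^\perp)\mathbf 1_S.
$$

Projecting gives (13) and the equations for $h_r$ and $x_r$. For $w_r$, $c$ and $d$, substitute these expressions in the last equation of (4) and in (15). Lemma 1(1) and (2) replace the densities and row averages by their limits at cost $O(\eta\Lambda\Delta)$. The terms linear in $U^\perp$ then vanish by orthogonality, and the quadratic terms are $O(\|U^\perp\|^2)$. ∎

From now on, fix $\bar\kappa>0$ and $\epsilon\in(0,1/10)$, and put $\xi=N^{-1/2+\epsilon}$.

**Lemma 5 (Uniform tracking).** *For all $\beta\in[0,1]$ and $s\le\bar\kappa\log N$,*

$$
\|\Theta(s)-\iota(z(s))\|\le\xi\Lambda(s),\qquad\|Z\|+\|U^\perp\mathbf 1_H\|\le N^{-1+3\epsilon}.
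$$

*In particular, $f_\ell=P_H\phi_{a_\ell}+O(\xi\Lambda^2)$ whenever $\ell\ge2$ and $a_\ell\in H$.*

*Proof.* The two parameters agree at time zero. We work up to the first time at which their distance equals $\xi\Lambda$. Since $\Delta\lesssim1$ and $\Lambda$ is nondecreasing, (12) and (13) give

$$
\|Z\|\lesssim\xi^2\Lambda\log N,\qquad\|U^\perp\mathbf 1_H\|\lesssim\xi^2\Lambda\log^2N,\qquad\|U^\perp\|\lesssim\eta\Lambda\log N.
$$

Thus $\mathfrak e\lesssim\eta\Lambda$. Let $\bar z=N^{-1}\sum_rz_r$. In the Taylor expansion of $N^{-1}\sum_r\nabla\bar L(z_r)$ about $\bar z$, the linear term vanishes. Hence $\dot{\bar z}=-\nabla\bar L(\bar z)+O(\eta\Lambda)$.

The vector $z_r-z_{r'}$ has no $c$ or $d$ component. In computing the derivative of its norm, we may therefore replace $\dot z_r$ and $\dot z_{r'}$ by the full negative gradients, up to $O(\mathfrak e)$. All these points lie within $O(\xi)$ of $z(s)$. By Lemma 3(2), both $D=|z_r-z_{r'}|$ and $D=|\bar z-z(s)|$ satisfy

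$$
\dot D\le\big(\dot\Lambda/\Lambda+\mathfrak b+O(\xi)\big)D+O(\eta\Lambda),\qquad D(0)=0.
$$

Grönwall's inequality gives $D\le\eta\Lambda\,e^{O(\sqrt{\log N})}\log N=o(\xi\Lambda)$. The total distance is then $o(\xi\Lambda)$, so the stopping time is not reached. ∎

**Lemma 6 (The late phase).** *Fix a compact $I\subset(0,1)$, take $\bar\kappa>\max_I\kappa_2$, and let $\beta\in I$.*

1. *For $s\le\bar\kappa\log N$, $\ell\ge2$ and $a_\ell\in H$,*
$$
f_\ell-y_{a_\ell}=-\rho_H\phi_{a_\ell}+O(\xi\sqrt{\rho_H}+N^{-1+3\epsilon}).
$$
2. *Let $s_2=\kappa_2(\beta)\log N$. For all $s\ge s_2$, all chains and all roles, $|f_\ell-y_{a_\ell}|\lesssim N^{-1+3\epsilon}e^{-k(s-s_2)}$, where $k$ does not depend on $\epsilon$.*

*Proof.* For $s\le s_\beta$, item 1 follows from Lemma 5, because $\rho_H\asymp1$. Let $u=s-s_\beta\ge0$.

**1. The linearized row system.** Put $\mathbf X=(X(z_r))_r$. It lies in the space of arrays whose third coordinate does not depend on $r$. The velocities in Lemma 4 are linear in the residuals, and the residuals are smooth functions of $X$ that vanish at zero. Therefore

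$$
\dot{\mathbf X}=-\mathcal B((z_r)_r)\,\mathbf X+O(\mathfrak e), \tag{16}
$$

where the operator $\mathcal B$ is Lipschitz in its argument in the maximum norm. The reduced flow solves (16) with identical rows and no error.

Let $\mathcal B_*$ be the value of $\mathcal B$ when every row equals $z_*$. It is given by (11), with the last $\Psi$ and the third line averaged over rows. On constant arrays, it is diagonally similar to $M_\beta/(3m_L)$.

On arrays with mean zero, $X_3=0$ and the averaged $\Psi$ vanishes. There $3m_L\mathcal B_*$ acts on each row by a matrix diagonally similar to $D_0^{1/2}M'D_0^{1/2}$, where $M'$ is the leading $2\times2$ block of $M_\beta$ and $D_0=\operatorname{diag}(1,1-1/n_L)$. Since $M'\succeq\mu I$ and $n_L>2$, its eigenvalues are at least $\mu/2$. Hence

$$
\|e^{-u\mathcal B_*}\|_{\infty\to\infty}\lesssim e^{-\gamma u/2}. \tag{17}
$$

For $a\in S$, the value of $\Gamma_a$ at $z_*$ is $(\beta+\lambda/p)/(3m_L)$. This is at least $\gamma$, because $\mu\le(M_\beta)_{11}=\beta+\lambda q/p$.

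**2. Decay of the tracking error.** Put $D(u)=\max_r|X(z_r)-X(z)|+\|U^\perp\mathbf 1_S\|$. By Lemmas 3 and 5, $D(0)\lesssim\xi$ and

$$
|z_r-z_*|\lesssim\xi+e^{-\gamma u},\qquad\mathfrak e\lesssim N^{-1+3\epsilon}+\xi(D+e^{-\gamma u}).
$$

Subtract the reduced equation from (16), and apply variation of constants to the result and to (13). By (17),

$$
D(u)\lesssim\xi e^{-\gamma u/2}+\int_0^ue^{-\gamma(u-t)/2}\Big[(\xi+e^{-\gamma t})D(t)+\xi e^{-\gamma t}+N^{-1+3\epsilon}\Big]dt.
$$

Since $\int_0^u(\xi+e^{-\gamma t})\,dt\lesssim1$, Grönwall's inequality for $e^{\gamma u/2}D$ gives

$$
D(u)\lesssim\xi e^{-\gamma u/2}+N^{-1+3\epsilon}. \tag{18}
$$

A held prediction at a role $\ell\ge2$ with $r_\ell=r$ equals $P_H(z_r)\phi_{a_\ell}+O(\|Z\|+\|U^\perp\mathbf 1_H\|)$. Moreover, $P_H=P_1P_3/P_2$ is a smooth function of $X$. Item 1 follows from (18) and Lemma 3(4).

**3. All later times.** At time $s_2$ we have $e^{-\gamma u}=1/N$. Thus $\Delta\lesssim N^{-1+3\epsilon}$ and $\|\Theta-\iota(z_*)\|\le2\xi$. As long as this distance is at most $3\xi$, Lemma 4 applies with $z=z_*$, $\Lambda=1$ and $3\xi$ in place of $\xi$. In this region $\Gamma_a\ge k$ for every fact.

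We also have $\Gamma\succeq kI$. Indeed, its off-diagonal entries are $O(\xi^2)$ by (14), and its diagonal entries are at least $\lambda\mathbb E_S[G_{a_{\ell j}}^2]$. The latter is bounded below, because $|G|\ge k|\phi|-O(\xi)$, the law of $a_{\ell j}$ has bounded density, and only a fraction $O(t+1/N)$ of facts satisfy $|\phi|\le t$. Equations (12), (13) and (16) become

$$
\begin{gathered}
\dot Z=-\Gamma Z+O(\xi\Delta),\qquad
\dot U_a^\perp=-\Gamma_aU_a^\perp+O(\|Z\|+\xi\Delta),\\
\dot{\mathbf X}=-\mathcal B_*\mathbf X+O(\|Z\|+\xi\Delta).
\end{gathered}
$$

By (17), $\|\mathbf X\|_*=\sup_{t\ge0}e^{\gamma t/2}\|e^{-t\mathcal B_*}\mathbf X\|$ is an equivalent norm in which $e^{-t\mathcal B_*}$ contracts at rate $\gamma/2$. For a large constant $K$, the quantity $K\|Z\|_F+\|U^\perp\|+\|\mathbf X\|_*\asymp\Delta$ therefore decays exponentially, at a rate independent of $\epsilon$.

Every prediction error is $O(\Delta)$, and (4) gives $\|\dot\Theta\|\lesssim\Delta$. The total remaining movement is $O(N^{-1+3\epsilon})=o(\xi)$, so the distance never reaches $3\xi$. This proves item 2. ∎

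**Proof of Theorem 2.** For (a), Lemma 3(4) lets us choose $\epsilon$ so that $\rho_H\ge N^{-1+4\epsilon}$ for all $s\le\kappa\log N$. Lemma 6(1) then gives, uniformly over held queries,

$$
f_\ell-y_{a_\ell}=-\rho_H(\phi_{a_\ell}+o(1)). \tag{19}
$$

Under $\mathbb E_{H,\ell}$, the fact $a_\ell$ is uniform on $H$. Lemma 1(2) therefore gives $\mathcal E_H=(1/2+o(1))\rho_H^2$, and Lemma 3 gives both error estimates.

Unless the target is one of the two extreme entities, correct decoding requires an error of at most $1/N$. By (19), this forces $\phi_{a_\ell}=o(1)$. Each entity is the target of exactly $N$ facts, so only a fraction $o(1)$ of $H$ can be decoded correctly.

For (b), choose $\epsilon$ with $3\epsilon<k(\kappa-\kappa_2(\beta))$. By Lemma 6(2), all errors are $o(1/N)$, while the codes are $2/N$ apart. ∎

**Proof of Theorem 1.** Let $\mathcal G(\beta,s)=\mathcal E_H(\theta_\beta(0))-\mathcal E_H(\theta_\beta(Ns))$. The optimal weights are the maximizers of $\mathcal G(\cdot,\tau/N)$.

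**1. Short horizons.** Put $\mathcal P(\beta)=\beta\lambda(\beta+\lambda/(pL))$. In this step only, we use the following results of Huang et al. (2026, Lemmas 2–4).

- With probability at least $1-\delta$, we have $N^2\Pr_S(a_{\ell j}=a)\le2p^{-L}$ for all indices. On the same event, the $s^3$ Taylor coefficient of $18LN\mathcal G$ is within $O(\sqrt{\log(2/\delta)}/N)$ of $\mathcal P$ in $C^2[0,1]$.
- If a function is within a sufficiently small distance $t$ of $\mathcal P$ in $C^2[0,1]$, it has a unique maximizer. This maximizer lies in $(1/3,2/3)$ and within $O(t)$ of $\beta_0(pL)$.

In the variables $(w,\sqrt NU,\sqrt NV)$, the flow is polynomial and affine in $\beta$. The density bound makes its coefficients bounded as multilinear maps in the maximum norm. By Picard iteration, the solution is bounded and holomorphic on a complex polydisc $|\beta|<3$, $|s|<k$.

On this polydisc $w_r=1+O(1/N)$ and $R_\ell=y_{a_\ell}+O(1/N)$. The solution is therefore within $O(1/N)$ of that of the linear system obtained by setting $w_r=1$ and $R_\ell=y_{a_\ell}$. In that system $U$ is odd in $s$ and $V$ is even. Hence $N\mathcal G$ is within $O(1/N)$ of a bounded odd function of $s$.

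Moreover, $\mathcal G$ vanishes to third order at $s=0$, because $U=O(s)$ and the columns $\ell\ge2$ of $V$ are $O(s^2)$. Cauchy's estimates show that the $s^4$ coefficient of $N\mathcal G$ is $O(1/N)$, and that for small $s$,

$$
\left\|18LNs^{-3}\mathcal G(\cdot,s)-\mathcal P\right\|_{C^2[0,1]}\lesssim\frac{\sqrt{\log(2/\delta)}}N+\frac sN+s^2.
$$

This proves (a).

**2. Horizons of order $N$.** Lemmas 1(2), 3(1) and 5 give $|\mathcal G|\lesssim\Lambda^2$ for $s\le\bar\kappa\log N$. For $s\le s_\beta$, they give

$$
\mathcal G(\beta,s)=\frac{\alpha\,\Phi(\beta,s)}{N\sqrt{q(L-1)}}+O(\xi\Lambda^2+\Lambda^4). \tag{20}
$$

If $\tau/N\to s$, then $N\mathcal G$ converges uniformly in $\beta$ to a positive multiple of $\Phi(\cdot,s)$. This proves (b).

**3. Before learning.** By (2), $\sigma$ is a sum of Euclidean norms of affine functions of $\beta$. The line $\beta\mapsto(j_2,j_1-j_3)$ misses the origin, so $\sigma$ is strictly convex. Its endpoint values are $\sigma(0)=\alpha/\sqrt{pL}$ and $\sigma(1)=\alpha$. Thus its maximizers are exactly the limits listed in (c), and $\kappa_0^*=1/(2\max\sigma)$.

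Outside any neighborhood of these maximizers, $\sigma\le\sigma'<\max\sigma$, and so $\mathcal G\lesssim N^{-1}e^{2\sigma's}$. Fix $\beta_1\in(0,1)$ with $\sigma(\beta_1)>\sigma'$. Since $\sigma(\beta_1)<\max\sigma$, the hypothesis of (c) gives $\Lambda\to0$ for this weight. We also have

$$
\Phi(\beta_1,s)=e^{2\sigma(\beta_1)s}(\psi_1\psi_2^2\psi_4+o(1)).
$$

By (20), $\mathcal G(\beta_1,s)\asymp N^{-1}e^{2\sigma(\beta_1)s}$. As $s\to\infty$, this exceeds the gain of every weight outside the neighborhood. This proves (c).

**4. During learning.** Suppose $s/\log N\to\kappa$. We claim that, uniformly in $\beta\in[0,1]$,

$$
\min\Big\{2,-\frac{\log\mathcal E_H}{\log N}\Big\}\longrightarrow\min\Big\{2,\ 2\gamma(\beta)\Big(\kappa-\frac1{2\sigma(\beta)}\Big)_+\Big\}. \tag{21}
$$

On a compact $I\subset(0,1)$, Lemma 6(1) gives $\mathcal E_H\asymp\rho_H^2$ when $\rho_H\ge N^{-1+4\epsilon}$, and $\mathcal E_H\lesssim N^{-2+8\epsilon}$ otherwise. Since $\epsilon$ is arbitrary, Lemma 3(4) proves (21) on $I$.

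When $\min\{\beta,\lambda\}$ is below a small constant, Lemmas 3(3) and 5 place the left side between $-o(1)$ and $2K\kappa\min\{\beta,\lambda\}+o(1)$. The right side is continuous and vanishes at both endpoints. This proves the claim.

The weight $\beta_\tau^*$ maximizes the left side of (21), so its limit points maximize the right side. For $0<\vartheta\le2$, the right side is at least $\vartheta$ exactly when $\kappa_\vartheta(\beta)\le\kappa$. This proves (d). ∎

**Proof of Theorem 3.** **1. The favored source.** Testing (3) on $(\sqrt{n_L},g,0)$ and $(0,\hat g,\sqrt{n_L})$ gives $\mu(\beta)\le n_L\underline\beta$, where $\underline\beta=\min\{\beta,\lambda\}$. Expanding the determinants gives

$$
\det(tI-M_\beta)-\det(tI-M_{1-\beta})=(\beta-\lambda)(L-1/p)\,[\,t(1-t)-n_L\beta\lambda\,]. \tag{22}
$$

The last factor is negative for $0\le t\le n_L\underline\beta$. Indeed, $t(1-t)\le\beta\lambda$ if $t\le\underline\beta$, and $t(1-t)<n_L\underline\beta(1-\underline\beta)$ otherwise.

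Suppose $pL>1$ and $1/2<\beta<1$. On $[0,\mu(1-\beta)]$, we have $\det(tI-M_{1-\beta})\le0$, and so $\det(tI-M_\beta)<0$ by (22). Thus $\mu(\beta)>\mu(1-\beta)$.

Next, $j_1j_3$ is unchanged by $\beta\mapsto1-\beta$, while

$$
j_1^2+j_2^2+j_3^2=\alpha^2\big(\beta^2+2\beta\lambda/L+\lambda^2/(pL)\big).
$$

By (2), $\sigma(\beta)>\sigma(1-\beta)$. Hence $\kappa_\vartheta(\beta)<\kappa_\vartheta(1-\beta)$, and $\beta^\dagger\ge1/2$.

The eigenvalue $\mu(1/2)$ is simple, so differentiating (22) at $\beta=1/2$ gives $\mu'(1/2)>0$. Also $\sigma'(1/2)\ge0$. Therefore $\kappa_\vartheta'(1/2)<0$ and $\beta^\dagger>1/2$. If $pL<1$, the same argument applies with the signs reversed.

**2. Long chains.** Let $L\to\infty$. Then $m_L\to\infty$, $n_L\to3$ and $\hat g\to\infty$. Define

$$
\mu_\infty(\beta)=\min_{v_1^2+v_2^2=1}\big[\beta v_1^2+\lambda(\sqrt3\,v_2-gv_1)^2\big].
$$

Taking $v_3=\sqrt{n_L}\,v_2/\hat g$ in (3) gives $\mu\le\mu_\infty+o(1)$, uniformly in $\beta$. For fixed $\beta\in(0,1)$, a minimizing unit vector has $v_3=O(1/\hat g)$, so $\mu\to\mu_\infty$. Also $m_L\sigma\ge m_L\alpha\beta\sqrt p\to\infty$. Since

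$$
\frac{\kappa_\vartheta}{m_L}=\frac1{2m_L\sigma}+\frac{3\vartheta}{2\mu},
$$

every limit point of $\beta^\dagger$ maximizes $\mu_\infty$.

In the variables $u=(v_1,\sqrt3\,v_2-gv_1)$,

$$
\mu_\infty(\beta)=\min_{u\ne0}\frac{\beta u_1^2+\lambda u_2^2}{u^\top Qu},\qquad Q=\frac13\begin{pmatrix}3+g^2&g\\g&1\end{pmatrix}.
$$

The choice $u=\mathbf 1=(1,1)$ gives $\mu_\infty\le1/(\mathbf 1^\top Q\mathbf 1)$. Equality forces $\mathbf 1$ to be a generalized eigenvector, which means $(\beta,\lambda)\propto Q\mathbf 1$. For this weight, $\mathbf 1$ is the Perron vector of $\operatorname{diag}(\beta,\lambda)^{-1}Q$, so equality does hold. The unique maximizer therefore has

$$
\lambda=\frac{1+g}{3+(1+g)^2}\le\frac1{2\sqrt3}<\frac13.
$$

This expression is strictly decreasing for $g>\sqrt3-1$, which is equivalent to $q>(8-2\sqrt3)/13$. This proves (b).

**3. Low coverage.** Let $p\to0$ with $L$ fixed. Then $g\to\infty$, and $\sigma\ge j_3\to\infty$ for every fixed $\beta<1$. Repeat Step 2 after exchanging $(\beta,g,v_1)$ with $(\lambda,\hat g,v_3)$, with $n_L$ in place of its limit $3$. This gives the limit in (c). The function $t/(n+t^2)$ decreases in $n$, and it decreases in $t$ when $t^2>n$. Both $t=1+\sqrt{L-1}\ge2$ and $n=n_L<3$ increase with $L$, so the limit is strictly decreasing in $L$. ∎
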